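# Learning Truth-Table Images of Approximations to Non-Recursive Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan and Zeugmann (2002) proved that, for every r.e. set $A$, the class $\mathcal U(A)$ of approximations to $A$ generated by monotone complexity functions is $EX$-learnable. For interpolating complexity measures, such as space, they also found an operator that makes Blum and Blum's class $\mathcal B$ of approximations to the halting problem unlearnable. That operator reads unboundedly many input values per output value. We determine which Boolean functions such an operator needs.

For every interpolating measure, the r.e. sets of Boolean functions fall into three types. Operators using conjunctions of bounded width and their negations preserve the $EX$-learnability of every $\mathcal U(A)$. If parities of two or more variables are admitted too, then $EX$-learnability is preserved for hemimaximal $A$, but some image of $\mathcal B$ is not even behaviorally correctly learnable. Every other r.e. set of Boolean functions yields, for *every* non-recursive r.e. set $A$, an image of $\mathcal U(A)$ that is not $EX$-learnable.

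In particular, for these measures one query per output value never destroys $EX$-learnability, whereas disjunctions of two queries can destroy it whenever $A$ is non-recursive.

## 1 Introduction

A class of recursive functions is $EX$-learnable if one machine, reading the values of any function in the class, outputs programs that converge to a program for that function [8]. For $BC$-learning, almost all of the programs must be correct, but they need not be equal [4]. The subclasses of uniformly recursive families form the collection $NUM$, and all of them are $EX$-learnable.

Many standard examples outside $NUM$ are learnable only because their members display their own programs. *Robust* learning, suggested by Bārzdiņš and developed in [7,9], is meant to exclude this. It requires every image of the class under a general recursive operator to be learnable.

Blum and Blum [1] introduced a learnable class $\mathcal B$ whose definition uses no self-description. Its members approximate the halting problem $K$, with monotone complexity functions as resource bounds. Stephan and Zeugmann [14] proved $\mathcal B\notin NUM$, defined a corresponding class $\mathcal U(A)$ for each r.e. set $A$, and showed that all these classes are $EX$-learnable. However, $\mathcal B$ is not robustly learnable for any interpolating complexity measure [14, Theorem 19]. They took this as evidence that robustness excludes more than it should. Two questions suggest themselves.

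(1) How simple can an operator be and still destroy the learnability of $\mathcal B$?

(2) Is this fragility peculiar to $K$, or do all non-recursive r.e. sets share it?

We answer both for truth-table operators, classified by the Boolean functions, or *gates*, which they use. For every interpolating measure and every r.e. set of gates, the outcome is as follows (cf. Theorem 1).

| Type | Gates | Non-recursive r.e. $A$ with all images of $\mathcal U(A)$ in $EX$ | Images of $\mathcal B$ |
|---|---|---|---|
| I | Conjunctions of bounded width and their negations | all | all in $EX$ |
| II | Such gates and affine gates, but not of type I | some, but not all | some outside $BC$ |
| III | Any other set | none | some outside $BC$ |

Thus conjunction, exclusive disjunction and disjunction of two variables all behave differently. Conjunctions of unbounded width are of type III, so the width bound is necessary.

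Operators of type I can already erase self-description. The shift maps the functions $f$ with $\varphi_{f(0)}=f$ onto a class containing every recursive $\{0,1\}$-valued function. The class $\mathcal B$ survives all these operators, for every complexity measure.

The closest earlier result is Theorem 19 of [14]. Its operator maps $\mathcal B$ onto the class of all recursive $\{0,1\}$-valued functions, which no operator with boundedly many queries can do (cf. Proposition 7). The conference version [13] states the failure of robust $EX$-learning for three special families of sets $A$. Some assumption on the measure is needed for any such result, because measures that code programs into their complexity make the classes robustly $EX$-learnable [14, Theorem 16 and Corollary 18].

Several of our tools have earlier sources. The elimination of indices, the fixed point construction of complexity functions, and the use of marker positions come from Theorems 9, 2 and 19 of [14], respectively. The diagonalization against $BC$-learners is the familiar one used in [14, Theorem 13]. Padding the data until a learner reacts is an idea also used by Ott and Stephan [12] for hyperrobust learning. Conjunctive, disjunctive and linear reducibilities are classical (cf. [11]).

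## 2 Preliminaries

For recursion theoretic background we refer to [11]. Sets are identified with their characteristic functions, and $\mathcal R_{0,1}$ is the class of recursive sets. We write $g|n$ for $g(0)\dots g(n-1)$ and $\oplus$ for addition modulo 2. The pairing function satisfies $\langle l,n\rangle\ge n$.

A partial recursive machine $M$ *$EX$-learns* $g$ if $M(g|n)$ is defined for all $n\geq1$ and converges to a program for $g$. It *$BC$-learns* $g$ if $M(g|n)$ is a program for $g$ for almost all $n$. A class is in $EX$, respectively $BC$, if a single machine learns all its members in that sense.

A *complexity measure* $(\varphi,\Phi)$ consists of an acceptable numbering $\varphi$ and functions $\Phi_e$ such that $dom(\Phi_e)=dom(\varphi_e)$ and "$\Phi_e(y)\le s$" is decidable [2]. As in [14], the measure is *interpolating* if replacing an initial segment of any $\Phi_e$ by any string of numbers gives another $\Phi_{e'}$. Work space is an example. Let $\mathcal T$ be the set of total, monotone non-decreasing functions $\Phi_e$.

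DEFINITION 1. An *entry function* for an r.e. set $A$ is a partial recursive function $T$ with domain $A$ such that "$T(y)\le s$" is decidable. Put

$$A[t]=\{y\mid T(y)\le t(y)\},\qquad \mathcal U(A)=\{A[t]\mid t\in\mathcal T\}.$$

A one-one enumeration $a_0,a_1,\dots$ of $A$ has the entry function $T(a_s)=s$, which gives the class $\mathcal U(A)$ of [14]. The choice $A=K$ and $T(y)=\Phi_y(y)$ gives $\mathcal B$. All our results hold for every entry function.

DEFINITION 2. Let $\Gamma$ be a set of gates, given by truth tables. A *$\Gamma$-operator* has the form

$$\Theta(X)(n)=\gamma_n\bigl(X(y_{n,1}),\dots,X(y_{n,q_n})\bigr),$$

where $\gamma_n\in\Gamma$ and the positions $y_{n,1},\dots,y_{n,q_n}$ are computable from $n$. Positions may be repeated. A class is *$\Gamma$-robustly* learnable if its image under every $\Gamma$-operator is learnable.

If every positive input value is read as 1, then these operators are general recursive. As usual in robust learning, the learner may depend on the operator.

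A gate is *conjunctive of width $w$* if it is the conjunction of $w$ of its variables or the negation of that conjunction. Constants have width 0. A gate is *affine* if it is the sum modulo 2 of a constant and some of its variables.

DEFINITION 3. The set $\Gamma$ has *type I* if, for some $q$, all its gates are conjunctive of width at most $q$. It has *type II* if it does not have type I but, for some $q$, each of its gates is affine or conjunctive of width at most $q$. Otherwise it has *type III*.

A coinfinite r.e. set $Y$ is *maximal* if, for every r.e. set $V$, one of $V\setminus Y$ and $\overline V\setminus Y$ is finite. A set is *hemimaximal* if it is one of two disjoint non-recursive r.e. sets whose union is maximal [5]. Such sets exist: Friedberg [6] proved that maximal sets exist and that every non-recursive r.e. set splits into two non-recursive r.e. sets. By Myhill [10], the *creative* sets are the r.e. sets to which every r.e. set is one-one reducible. They include $K$.

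We can now state the main result.

THEOREM 1. *Let the complexity measure be interpolating, let $\Gamma$ be an r.e. set of gates, and let $A$ be r.e.*

(a) *If $\Gamma$ has type I, then $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable.*

(b) *If $\Gamma$ has type II and $A$ is hemimaximal, then $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable.*

(c) *If $\Gamma$ has type II or III and $A$ is creative, then $\mathcal U(A)$ is not $\Gamma$-robustly $BC$-learnable.*

(d) *If $\Gamma$ has type III, then $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable iff $A$ is recursive.*

*Assertions (a) and (b) hold for every complexity measure.*

We need one combinatorial fact. Identify an input of a gate $\gamma$ with the set of variables having value 1. A *switch* of $\gamma$ consists of pairwise disjoint sets $R,P,Q$ of variables such that

$$\gamma(R)\ne\gamma(R\cup Q),\qquad \gamma(R\cup P)=\gamma(R\cup P\cup Q).$$

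Thus setting $P$ to 1 hides the common value of the variables in $Q$.

LEMMA 2. *A gate without a switch is affine or conjunctive.*

*Proof.* Discard the variables on which $\gamma$ does not depend. Let $I$ be the set of remaining variables, and put $\eta(Z)=\gamma(I\setminus Z)$. Since there is no switch, all pairwise disjoint $Z,P,Q\subseteq I$ satisfy

$$\eta(Z)=\eta(Z\cup Q)\ \Longrightarrow\ \eta(Z\cup P)=\eta(Z\cup P\cup Q).\tag{1}$$

Negating $\gamma$ if necessary, assume $\eta(\emptyset)=1$. Then $\eta(\{i\})=0$ for each $i\in I$, since otherwise (1) would show that $\gamma$ does not depend on $i$.

*Case 1.* Every two-element set has $\eta$-value 0.

Apply (1) with $Z=\{i\}$ and $Q=\{k\}$. Adding a variable to a non-empty set never changes $\eta$. Hence $\eta$ vanishes on all non-empty sets, and $\gamma$ is a conjunction.

*Case 2.* Some two-element set $\{i,j\}$ has $\eta$-value 1.

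By (1), adding such a pair to a set disjoint from it does not change $\eta$. For $k\notin\{i,j\}$ we obtain $\eta(\{i,j,k\})=0\ne\eta(\{i,j\})$. Now (1), with $Z=\{i\}$, $P=\{j\}$ and $Q=\{k\}$, gives $\eta(\{i,k\})=1$. So every pair meeting a pair of value 1 has value 1, and therefore all pairs do. Consequently $\eta(Z)=1$ iff $|Z|$ is even, and $\gamma$ is affine. ∎

## 3 Conjunctive and Affine Operators

In this section the complexity measure is arbitrary. The learner of [14, Theorem 9] rejects partial complexity functions by using the non-recursiveness of $A$. After an operator has been applied, some finite variants of $A$ may have recursive images, and the rejection may then fail. For conjunctions of bounded width, finitely many decision procedures suffice to handle all such variants.

LEMMA 3. *Let $I$ be recursive, and let $D_n$, for $n\in I$, be sets of size at most $q$ whose lists of elements are computable from $n$. For finite $F$ put*

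$$C_F=\{n\in I\mid D_n\subseteq A\setminus F\}.$$

*There is a finite set $S$ such that $C_{F\cap S}$ is recursive whenever $C_F$ is.*

*Proof.* First note that enlarging $F$ preserves recursiveness, because $C_{F'}=\{n\in C_F\mid D_n\cap F'=\emptyset\}$ for finite $F'\supseteq F$.

We use induction on $q$. If $q=0$ or no $C_F$ is recursive, take $S=\emptyset$. Otherwise fix a finite $F_0\subseteq A$ such that $C_{F_0}$ is recursive. For $a\in F_0$ put

$$I_a=\{n\in I\mid a\in D_n\},\qquad C^a_F=\{n\in I_a\mid D_n\setminus\{a\}\subseteq A\setminus F\}.$$

The induction hypothesis supplies a finite set $S_a$ for each of these families. Let $S=F_0\cup\bigcup_{a\in F_0}S_a$.

For $a\in F_0\setminus F$ we have $C_F^a=C_F\cap I_a$. Distinguishing whether $D_n$ meets $F_0$ gives, for every finite $F$,

$$C_F=\{n\in C_{F_0}\mid D_n\cap F=\emptyset\}\ \cup\bigcup_{a\in F_0\setminus F}C_F^a.\tag{2}$$

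Suppose $C_F$ is recursive, and let $a\in F_0\setminus(F\cap S)=F_0\setminus F$. Then $C_F^a$ is recursive, hence so is $C^a_{F\cap S_a}$, and hence so is $C^a_{F\cap S}$. Applying (2) to $F\cap S$ finishes the proof. ∎

Let $\Theta$ be a $\Gamma$-operator, where $\Gamma$ has type I or II. There is a recursive partition $\mathbb N=I\cup J$, with computable bits $\varepsilon_n$ and finite sets $D_n$, such that

$$\Theta(X)(n)=\begin{cases}\varepsilon_n\oplus\bigwedge_{y\in D_n}X(y),&\text{if }n\in I;\\ \varepsilon_n\oplus\bigoplus_{y\in D_n}X(y),&\text{if }n\in J.\end{cases}$$

The sizes of the $D_n$ with $n\in I$ are bounded. For type I we take $J=\emptyset$.

Reading undefined values as $\infty$, define

$$E_e=\{y\in A\mid T(y)\le\Phi_e(y)\},\qquad L_e=\{y\in dom(\Phi_e)\mid \Phi_e(y)<T(y)\}.$$

These sets are uniformly r.e. and disjoint. Their union is $A\cup dom(\Phi_e)$, and $E_e=A\setminus L_e$. If $\Phi_e$ is total, then $E_e=A[\Phi_e]$.

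Fix an r.e. set $H$ disjoint from $A$. We say that $e$ *fits* $g$ if the following two conditions hold.

(F1) For all $y$ and $s$, if $\Phi_e(y+1)\le s$ then $\Phi_e(y)\le s$.

(F2) Some set $X$ satisfies $E_e\subseteq X$, $X\cap(L_e\cup H)=\emptyset$ and $\Theta(X)=g$.

By (F1), the function $\Phi_e$ is then total or has finite domain.

LEMMA 4. *Suppose that every $e$ fitting a member of $\Theta(\mathcal U(A))$ satisfies $D_n\subseteq A\cup H\cup dom(\Phi_e)$ for all $n\in J$. Then $\Theta(\mathcal U(A))\in EX$.*

*Proof.* Let $g=\Theta(A[t])$ with $t\in\mathcal T$. Every $e$ with $\Phi_e=t$ fits $g$.

*Claim 1. The least index fitting $g$ can be found in the limit from $g$.*

Given $g|m$, check (F1) for $y,s\le m$. Also check whether some $X$ with $\Theta(X)|m=g|m$ respects the parts of $E_e$, $L_e$ and $H$ enumerated within $m$ steps. Both checks are finite, and a fitting index always passes them. The sets $X$ passing the second check form a decreasing sequence of closed subsets of $\{0,1\}^{\mathbb N}$. By compactness, an index that does not fit fails for all large $m$. This proves Claim 1.

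Take $S$ from Lemma 3, and let $\mathcal G$ consist of the sets $G\subseteq S$ for which $C_G$ is recursive. Fix decision procedures for these finitely many $C_G$. Define a partial recursive function as follows.

$\psi_e(n)=$ "Search until (A) or (B) is verified.

(A) $D_n\subseteq E_e\cup L_e\cup H$. Then $D_n\cap E_e$ is known; output $\Theta(E_e)(n)$.

(B) $n\in I$, and some $G\in\mathcal G$ satisfies $G\subseteq L_e$ and $n\notin C_G$. Then output $\varepsilon_n$."

*Claim 2. If $e$ fits $g$, then $\psi_e=g$.*

Let $X$ witness (F2). For $n\in I$ we have

$$g(n)\ne\varepsilon_n\iff D_n\subseteq E_e.\tag{3}$$

Indeed, the left side implies $D_n\subseteq X\cap A[t]\subseteq A\setminus L_e$, and the converse follows from $E_e\subseteq X$.

An output by (A) is correct because $X$ and $E_e$ then agree on $D_n$. An output by (B) is correct by (3), since then $E_e\subseteq A\setminus G$.

It remains to show that the search ends. Condition (A) holds if $\Phi_e$ is total, and by assumption it holds if $n\in J$. So let $n\in I$ and let $dom(\Phi_e)$ be finite. Then $L_e$ is finite, and $C_{L_e}$ is recursive by (3). Hence $G=L_e\cap S$ belongs to $\mathcal G$. If $n\notin C_G$, then (B) holds. Otherwise $D_n\subseteq A$, and (A) holds. This proves Claim 2.

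The learner outputs a fixed program for $\psi_e$, where $e$ is its current guess from Claim 1. ∎

Taking $J=H=\emptyset$ gives Theorem 1(a).

THEOREM 5. *If $\Gamma$ has type I, then $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable for every r.e. set $A$ and every complexity measure.*

For hemimaximal sets we can also handle affine gates, without any bound on their size.

THEOREM 6. *If $\Gamma$ has type II and $A$ is hemimaximal, then $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable for every complexity measure.*

*Proof.* Let $Y=A\cup A'$ be maximal, where $A'$ is r.e., non-recursive and disjoint from $A$. Given $\Theta$ as above, put $W=\bigcup_{n\in J}D_n$.

*Case 1.* $W\setminus Y$ is finite.

Take $H=A'\cup(W\setminus Y)$. Then $W\subseteq A\cup H$, and Lemma 4 applies.

*Case 2.* $W\setminus Y$ is infinite.

Take $H=A'$, and consider the r.e. set

$$V=\{y\mid(\exists n\in J)\,[y\in D_n\text{ and all }z\in D_n\text{ with }z>y\text{ lie in }Y]\}.$$

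For $n\in J$, the largest element of $D_n\setminus Y$, if there is one, belongs to $V$. Thus $V\setminus Y$ is infinite. By maximality, $V\cup Y$ is cofinite.

Suppose that $e$ fits a recursive $g$, with witness $X$. We show that $X$ is recursive. For $y\in Y$, the value $X(y)$ is found by waiting for $y$ to appear in $E_e\cup L_e\cup H$. For $y\in V$ with witness $n$, we have

$$X(y)=g(n)\oplus\varepsilon_n\oplus\bigoplus_{z\in D_n\setminus\{y\}}X(z),$$

and each $z$ in this sum is smaller than $y$ or belongs to $Y$. With a finite table for the numbers outside $V\cup Y$, this computes $X$ by recursion on $y$.

Assume that $dom(\Phi_e)$ is finite. Then $X$ contains almost all of $A$ and is disjoint from $A'$. By maximality, $X\setminus Y$ or $\overline X\setminus Y$ is finite. In the first case $A$ is a finite variant of $X$, and in the second $A'$ is a finite variant of $\overline X$. Both are impossible, as $A$ and $A'$ are non-recursive. So $\Phi_e$ is total, and Lemma 4 applies. ∎

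## 4 Controlling the Approximations

We turn to the lower bounds. With boundedly many queries, they cannot be obtained by mapping $\mathcal U(A)$ onto $\mathcal R_{0,1}$.

PROPOSITION 7. *If the gates of $\Theta$ have bounded arity, then $\Theta(\mathcal U(A))\ne\mathcal R_{0,1}$ for every r.e. set $A$.*

*Proof.* Let $D_n$ be the set of positions read for output $n$. Let $r$ be greatest such that $|D_n\cap A|\ge r$ for infinitely many $n$. These $n$ form an r.e. set, and almost all of them satisfy $|D_n\cap A|=r$. So there is a recursive sequence $n_0<n_1<\dots$ with $D_{n_e}\cap A$ computable from $e$. Then $\Theta(E_e)(n_e)$ is computable from $e$. The recursive set $\{n_e\mid\Theta(E_e)(n_e)=0\}$ differs from every $\Theta(E_e)$. ∎

We therefore diagonalize directly. The following lemma is a uniform version of Claim 3 in the proof of [14, Theorem 2].

LEMMA 8. *From an index of a partial recursive function $\lambda$ one can compute an index of a total recursive function $i$ such that the functions $t_j=\Phi_{i(j)}$ have the following properties. The value $t_j(y)$ is defined iff $\lambda(j,0),\dots,\lambda(j,y)$ are all defined. On its domain, $t_j$ is monotone and satisfies $t_j(y)\ge\lambda(j,y)$.*

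*Proof.* Use the recursion theorem with parameters. On input $y$, program $i(j)$ computes $\lambda(j,y)$ and, if $y>0$, also $\Phi_{i(j)}(y-1)$. Let $c$ be the maximum of these values. The program diverges if $\Phi_{i(j)}(y)<c$, and outputs 0 otherwise. The first alternative is contradictory. Hence the program halts iff $c$ is defined, and its complexity is then at least $c$. ∎

In particular, every recursive function has a majorant in $\mathcal T$.

From now on, the measure is interpolating and $A$ is non-recursive. Fix $o\notin A$. Choose a recursive sequence of *markers* $b_0<b_1<\dots$ in $A$ with $T(b_0)<T(b_1)<\dots$. Each next marker exists, since otherwise $A$ would be a finite variant of a recursive set $\{y\mid T(y)\le c\}$. Put

$$\beta(y)=\max(\{0\}\cup\{T(b_r)\mid b_r\le y\}),\qquad \mathcal T_\beta=\{t\in\mathcal T\mid t\ge\beta\}.$$

If $t\in\mathcal T_\beta$, then $A[t]$ contains every marker.

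Two constructions below define $\lambda$ step by step. By the recursion theorem, they may use the resulting functions $t_j$ of Lemma 8. Each construction keeps a *clock*, which is a number at least as large as all values of $T$ and of the $t_j$ that it has computed so far.

To *commit $t_j$ up to $y$* means to set

$$\lambda(j,z)=\max\{j,\beta(z),\text{current clock}\}$$

for all $z\le y$ at which $\lambda(j,z)$ is still undefined, and then to compute $t_j(0),\dots,t_j(y)$. By Lemma 8, this takes finitely many steps. A committed position $z$ *receives bit* 1 if $T(z)\le t_j(z)$, and bit 0 otherwise.

Next we show that gates of type III can combine infinitely many one-query operators into a single operator. Put $x_j=b_{2j+2}$. An *array* is a total recursive function $\pi$ with $\pi(j,n)\ge x_j$ for all $j,n$. Its $j$-th *column* is $\pi_j(n)=\pi(j,n)$. It determines the classes

$$\mathcal C_j=\{A[t]\circ\pi_j\mid t\in\mathcal T_\beta\}.$$

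The array is *uniformly* learnable if there is a partial recursive $N$ such that $N(j,\cdot)$ learns $\mathcal C_j$ for every $j$. Let $N_0,N_1,\dots$ be an effective list of all partial recursive machines with these two arguments.

LEMMA 9. *Let $\Gamma$ be r.e. and of type III. If $\mathcal U(A)$ is $\Gamma$-robustly $EX$-learnable, then every array is uniformly $EX$-learnable. The same holds for $BC$.*

*Proof.* Let $\pi$ be an array.

*Claim. For $t\in\mathcal T_\beta$ and $Z\subseteq\{1,\dots,2j+1\}$, some $X\in\mathcal U(A)$ agrees with $A[t]$ from $x_j$ on and omits exactly those markers $b_r$ with $r\in Z$.*

For $y<x_j$, replace $t(y)$ by $\beta(y)-1$ if $b_r\le y<b_{r+1}$ for some $r\in Z$, and by $\beta(y)$ otherwise. The resulting function $t'$ is monotone, because the $T(b_r)$ increase strictly and $t\ge\beta$. By interpolation, $t'\in\mathcal T$. The set $X=A[t']$ proves the claim.

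By Lemma 2, one of the following cases holds. In each we define $\Theta$ and, for a given $j$, choose $Z$.

*Case 1.* Some gate in $\Gamma$ has a switch $R,P,Q$.

Use this gate for every output $\langle l,n\rangle$. The variables in $R$ read $b_0$, those in $P$ read $b_{l+1}$, those in $Q$ read $\pi(l,n)$, and all others read $o$. Take $Z=\{j+1\}$.

*Case 2.* $\Gamma$ contains conjunctive gates of unbounded width.

For output $\langle l,n\rangle$, use the first conjunctive gate of width at least $l+2$ enumerated into $\Gamma$. Let $l+1$ variables of the conjunction read $b_1,b_3,\dots,b_{2l-1}$ and $b_{2l+2}$. All other variables read $\pi(l,n)$. Take $Z=\{2,4,\dots,2j\}\cup\{2j+1\}$. On the set $X$ of the claim, the conjunction is false for $l<j$ because of $b_{2l+2}$, and for $l>j$ because of $b_{2j+1}$. For $l=j$, its $j+1$ designated markers all lie in $X$.

In both cases there are recursive sequences of bits $c_l,d_l$ such that, for every $j$ and every $u\in\mathcal C_j$, the class $\Theta(\mathcal U(A))$ contains the function

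$$\widehat u(\langle l,n\rangle)=\begin{cases}d_j\oplus u(n),&\text{if }l=j;\\ c_l,&\text{otherwise.}\end{cases}$$

Given $j$ and $u|m$, compute $\widehat u|m$ and feed it to a learner for $\Theta(\mathcal U(A))$. Translate its hypothesis $p$ into a program for $n\mapsto d_j\oplus\varphi_p(\langle j,n\rangle)$. The translation depends only on $j$ and $p$, so it preserves both kinds of convergence. ∎

## 5 Approximations to Creative Sets

Let $A$ be creative. There is a recursive function $\rho$ such that

$$\rho(e,n,r)>r\qquad\text{and}\qquad \rho(e,n,r)\in A\iff n\in W_e,$$

where $W_e=dom(\varphi_e)$. To obtain it, take a one-one reduction of $\{\langle e,n,m\rangle\mid n\in W_e\}$ to $A$ and search for an $m$ giving a value above $r$.

THEOREM 10. *Let $A$ be creative, let the measure be interpolating, and let $\Gamma$ be r.e. and of type III. Then $\mathcal U(A)$ is not $\Gamma$-robustly $BC$-learnable.*

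*Proof.* Enumerate a set $V_j=W_{e_j}$, uniformly in $j$, by repeating the following step.

"Let $F$ be the part enumerated so far. Search for $n>\max(F\cup\{0\})$ such that $N_j(j,F|n)$ is a program with value 0 at $n$. Enumerate the first $n$ found."

The set $V_j$ is finite or enumerated in increasing order, so it is recursive. If it is infinite, then $N_j(j,V_j|n)$ is wrong for every $n\in V_j$. If it is finite, then this hypothesis is undefined or wrong for almost all $n$. Thus $N_j(j,\cdot)$ does not $BC$-learn $V_j$.

Put $\pi(j,n)=\rho(e_j,n,n+x_j)$. Since $\pi(j,n)>n$, the set $\pi_j(V_j)$ is a recursive subset of $A$. Choose $t\in\mathcal T_\beta$ that majorizes $T$ on this set. Then $V_j=A[t]\circ\pi_j\in\mathcal C_j$. So the array is not uniformly $BC$-learnable, and Lemma 9 applies. ∎

An affine gate has no switch, so unwanted columns cannot be turned off by markers. Instead, we let the two inputs of a parity enter $A$ one after the other, and arrange that only one of the constructed functions $t_j$ falls between the two entries.

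THEOREM 11. *Let $A$ be creative and let the measure be interpolating. There is a strictly increasing recursive function $h$ such that the operator*

$$\Theta(X)(n)=X(h(2n))\oplus X(h(2n+1))$$

*satisfies $\Theta(\mathcal U(A))\notin BC$.*

*Proof.* We first obtain control over entry times.

*Claim 1. From an index of a partial recursive $\kappa$ one can compute an index of a strictly increasing recursive $h$ such that $h(m)\in A$ iff $\kappa(m)$ is defined, and in that case $T(h(m))>\kappa(m)$.*

Put $h_e(0)=\rho(e,0,0)$ and $h_e(m+1)=\rho(e,m+1,h_e(m))$. The recursion theorem gives an $e$ with

$$W_e=\{m\mid\kappa(m)\text{ is defined and }\neg[T(h_e(m))\le\kappa(m)]\}.$$

If $\kappa(m)$ is defined and $T(h_e(m))\le\kappa(m)$, then $h_e(m)\in A$ although $m\notin W_e$, which is impossible. So $h=h_e$ proves Claim 1.

We define $\kappa$ and $\lambda$ together, using $h$ and the $t_j$ by the recursion theorem. Write $y_n=h(2n)$ and $z_n=h(2n+1)$, and call these two positions *pair $n$*. To *release* $h(m)$ means to set $\kappa(m)$ to the current clock and then to compute $T(h(m))$.

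Let $M_0,M_1,\dots$ list all partial recursive learners. The sets $V_k$ are initially empty.

Stage $s=\langle k,d\rangle$: "Commit $t_{2k+1}$ up to $z_s$. Look for a number $n$ of the form $\langle k,m\rangle$, with $\max(V_k\cup\{0\})<n\le s$, such that within $s$ steps $M_k(V_k|n)$ converges to a program $p$ and $\varphi_p(n)$ converges to 0. If there is one, take the least and do the following, in this order.

(1) Release $y_n$.

(2) Commit $t_{2k}$ up to $z_n$.

(3) Release $z_n$, and put $n$ into $V_k$."

Every stage ends, and no position is released twice. For each $t_j$, the two positions of a pair are committed together, if at all.

*Claim 2. If $t_j$ is committed on pair $n$, then the two positions receive different bits iff $j=2k$ and $n\in V_k$ for some $k$.*

A position released before the commitment receives bit 1, since its entry time is at most the clock. A position released afterwards has an entry time above the value of $t_j$ there, and so receives bit 0. A position never released is outside $A$ and also receives bit 0. Thus the bits differ exactly when the commitment lies between the two releases. This proves Claim 2.

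In particular, for odd $j$ we have $t_j\in\mathcal T$, $t_j\ge j$ and $\Theta(A[t_j])=\emptyset$.

*Claim 3. For each $k$, the final set $V_k$ belongs to $\Theta(\mathcal U(A))$ and is not $BC$-learned by $M_k$.*

If $V_k$ is infinite, then $t_{2k}\in\mathcal T$ and $\Theta(A[t_{2k}])=V_k$. The hypothesis $M_k(V_k|n)$ is wrong for every $n\in V_k$.

If $V_k$ is finite, then $t_{2k}$ is a finite string $\sigma$, which is empty or ends at the second position of a pair. Choose an odd $j$ exceeding all values of $\sigma$, and replace the initial segment of $t_j$ by $\sigma$. The result $t$ is monotone, so $t\in\mathcal T$ by interpolation. Claim 2 gives $\Theta(A[t])=V_k$. For every sufficiently large $n=\langle k,m\rangle$, the hypothesis $M_k(V_k|n)$ is undefined or fails to compute 0 at $n$, since otherwise $V_k$ would have grown again. This proves Claim 3 and the theorem. ∎

Every set of type II contains an affine gate depending on at least two variables. Let two such variables read $y_n$ and $z_n$, and let all other variables read $o$. On $\mathcal U(A)$ this gives the operator of Theorem 11 or its negation. Negation does not affect learnability, so Theorem 1(c) is proved.

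## 6 Approximations to All Non-Recursive r.e. Sets

For an arbitrary non-recursive $A$ we cannot make elements enter $A$. Moreover, Lemma 8 gives only lower bounds on the $t_j$. We may see a learner change its mind on the assumption that $y$ receives bit 0, and then find on committing $y$ that it receives bit 1.

We overcome this by using two columns against each learner. A position is offered to the second column only after the learner has predicted 0 for it in the first. If the attempt in the second column is spoiled by a bit 1, then we can make the prediction in the first column wrong.

THEOREM 12. *For every non-recursive r.e. set $A$ and every interpolating measure, there is an array that is not uniformly $EX$-learnable.*

*Proof.* For each $k$ we construct columns $2k$ and $2k+1$ against $N=N_k$. These constructions are uniform in $k$ and independent of one another.

A column is built by appending entries. Each entry is either the *padding position* $b=x_{2k+1}$, which is a marker, or a *data position* $y>b$. Both columns start with one padding entry. A data position of column $j$ is *open* as long as $t_j$ has not been committed there.

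The *view* of column $j$ is a string with one bit for each entry. The bit is 1 for padding, 0 for an open position, and the bit received under $t_j$ for a committed position.

$Test(j,y)=$ "Let $v$ be the view of column $j$, and let $n=|v|$. Append $y$ to column $j$. For $m=1,2,\dots$, append $b$ to both columns and stop with the first of the following outcomes that applies, if any does.

(In) Some open position $z$ of column $j$, possibly $y$, satisfies $T(z)\le y+m$. In this case compute $T(z)$.

(Change) For some $r\le m$, the computations $N(j,v)$ and $N(j,v01^r)$ give different results within $m$ steps.

(Zero) Within $m$ steps, $N(j,v)$ converges to a program $p$ and $\varphi_p(n)$ converges to 0."

The construction runs through the following turns for $y=b+1,b+2,\dots$.

Turn $y$:

"(1) Run $Test(2k,y)$.

(2) If its outcome is (Zero), run $Test(2k+1,y)$. If this second test ends with (In) or (Change), commit $t_{2k+1}$ up to $y$.

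(3) Commit $t_{2k}$ up to $y$."

Every step of a test extends both columns, and every commitment ends. So both columns are infinite, whether or not all tests end. We thus obtain an array $\pi$.

*Claim 1. If a test in column $j$ does not end, then $N(j,\cdot)$ does not $EX$-learn $\mathcal C_j$.*

No open position of that column belongs to $A$, since (In) never applies. Let $\sigma$ be the finite committed part of $t_j$. Take a function in $\mathcal T_\beta$ that everywhere exceeds all values of $\sigma$, and replace its initial segment by $\sigma$. By interpolation this gives some $t\in\mathcal T_\beta$, and

$$A[t]\circ\pi_j=v01^\infty,$$

where $v$ is the view with which the test began. Suppose that $N(j,\cdot)$ learns this function. Then it either changes its hypothesis after $v$, or $N(j,v)$ is correct and computes 0 at $|v|$. Either event would end the test. This proves Claim 1.

Assume from now on that all tests end. Call a test *genuine* if the string $v$ with which it began remains a prefix of the view forever. Every test in column $2k$ is genuine, by step (3). A genuine $Test(j,y)$ is a *fault* if $t_j$ is eventually committed at $y$ and either

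- the outcome was (Zero) and $y$ receives bit 1, or
- the outcome was (Change) and $y$ receives bit 0.

*Claim 2. If column $j$ has infinitely many faults, then $N(j,\cdot)$ does not $EX$-learn $\mathcal C_j$.*

In this case $t_j$ is total and belongs to $\mathcal T_\beta$. The views converge to $u=A[t_j]\circ\pi_j\in\mathcal C_j$. At a fault of the first kind, $v$ is a prefix of $u$ on which the learner outputs a wrong program. At a fault of the second kind, $v$ and $v01^r$ are prefixes of $u$ on which it outputs different programs. The lengths of these strings $v$ are unbounded. This proves Claim 2.

*Claim 3. Every turn that makes a commitment in step (2) produces a fault at a position newly committed in that turn.*

Consider such a turn $y$. Just before the commitment, the open positions of column $2k+1$ are $y$ and possibly some earlier positions. The tests of the earlier ones all had outcome (Zero).

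Suppose that one of the earlier positions receives bit 1, and let $z$ be the least. All positions that were open when the test of $z$ began receive bit 0. That test is therefore genuine, and it is a fault.

Otherwise $Test(2k+1,y)$ is genuine, and there are two possibilities.

*Case 1.* The position $y$ receives bit 0.

The outcome cannot have been (In), for then the clock would have forced some open position to receive bit 1. So it was (Change), and the test is a fault.

*Case 2.* The position $y$ receives bit 1.

Then $T(y)\le t_{2k+1}(y)$, and the clock in step (3) is at least this large. Hence $y$ also receives bit 1 in column $2k$. Since $Test(2k,y)$ had outcome (Zero), that test is a fault. This proves Claim 3.

*Claim 4. There are infinitely many faults.*

Suppose not. By Claim 3, there is a $y_0$ such that no turn $y\ge y_0$ makes a commitment in step (2), and no $Test(2k,y)$ with $y\ge y_0$ is a fault.

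Let $y\ge y_0$. If $Test(2k,y)$ ends with (In), then $y\in A$, as $y$ is the only open position of that column. If it ends with (Change), then $y$ receives bit 1, and again $y\in A$.

Since $A$ is coinfinite, the outcome (Zero) must occur infinitely often. So infinitely many tests are run in column $2k+1$. Every $y\ge y_0$ with outcome (Zero) in column $2k$ is appended to column $2k+1$ and stays open there forever. If such a $y$ belonged to $A$, then a later $Test(2k+1,y')$ with $y'\ge T(y)$ would end with (In) and cause a commitment. Hence $y\notin A$.

Thus, for $y\ge y_0$, we have $y\notin A$ iff $Test(2k,y)$ ends with (Zero). This makes $A$ recursive, a contradiction. Claim 4 is proved.

By Claims 1, 2 and 4, the machine $N_k$ fails on $\mathcal C_{2k}$ or on $\mathcal C_{2k+1}$. ∎

Lemma 9 and Theorem 12 give the "only if" part of Theorem 1(d). Conversely, if $A$ is recursive, then the sets $E_e$ are uniformly recursive (cf. [14, Theorem 5]). Every image of $\mathcal U(A)$ is then in $NUM$, and hence in $EX$. This completes the proof of Theorem 1.

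Every unary gate is conjunctive, while binary disjunction is neither conjunctive nor affine. We therefore obtain the exact number of queries needed.

COROLLARY 13. *Let $A$ be r.e. and non-recursive, and let the measure be interpolating. Every truth-table operator making one query per output maps $\mathcal U(A)$ to a class in $EX$. However, there are recursive functions $p$ and $p'$ such that*

$$\bigl\{\,n\mapsto f(p(n))\vee f(p'(n))\ \bigm|\ f\in\mathcal U(A)\bigr\}\notin EX.$$

Theorem 12 also shows that, under the same assumptions, the learner of Theorem 5 cannot be computed from a program for the operator. Indeed, each $\mathcal C_j$ is contained in the image of $\mathcal U(A)$ under the one-query operator $X\mapsto X\circ\pi_j$. For earlier separations of robust from uniformly robust learning, see [3].

## 7 Conclusions

For interpolating measures and r.e. sets of gates, we have determined how far Theorem 19 of [14] can be strengthened by restricting the gates of the operator. All $\Gamma$-images of $\mathcal B$ are learnable precisely when $\Gamma$ consists of conjunctions of bounded width and their negations. This boundary is the same for $EX$ and $BC$. Beyond it, the failure of $EX$-learning extends to every non-recursive r.e. set, except when all the additional gates are affine.

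Two finer questions are not settled here. For type II, hemimaximal and creative sets lie on opposite sides, but we have no characterization of the sets $A$ whose images all remain $EX$-learnable. For type III, our lower bound against $BC$-learners uses creativity, whereas the argument for arbitrary sets counts mind changes. It would be interesting to characterize the sets for which disjunctions of two queries destroy $BC$-learnability.
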